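\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{The second term of the Kanatani--Cramer--Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a curve is fitted to $n$ points with noise level $\sigma$, the
Kanatani--Cramer--Rao bound gives the leading term, of order
$\sigma^2/n$, of the smallest possible mean squared error. We find the
next term, of order $\sigma^4/n$, for every smooth family of plane
curves. Our lower bound is a local minimax inequality for arbitrary
estimates, with constants independent of $n$. The new term separates the
Cartesian model from the radial one and shows the cost of not knowing
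$\sigma$. We construct fits attaining it in each case. For algebraic
curves in the Cartesian model, they do so with no restriction on the
growth of $n$ as $\sigma\to0$. We also prove that the order of the
remainder in the lower bound cannot be improved.
\end{abstract}

\section{Introduction}

Suppose that a plane curve must be recovered from noisy points
$x_1,\ldots,x_n\in\R^2$, and that it belongs to a known family
$P(x;\Theta)=0$, $\Theta\in\R^k$. For lines, circles and conics, $P$ is
a polynomial in $x$. We ask how small the mean squared error of an
estimate $\hat\Theta$ can be.

We work in the {\em functional model}: $x_i=\bar x_i+e_i$, where the
$\bar x_i$ are unknown nonrandom points of the true curve. The errors
$e_i$ are independent and follow one of two laws.
\begin{itemize}
\item[] {\em Cartesian model}: $e_i\sim{\cal N}(0,\sigma^2I)$.
\item[] {\em Radial model}: $e_i=d_i\nu_i$, with
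$d_i\sim{\cal N}(0,\sigma^2)$ and $\nu_i$ the unit normal at $\bar x_i$.
\end{itemize}
The usual benchmark is the Kanatani--Cramer--Rao (KCR) matrix
\begin{equation}\label{KCR}
 {\cal C}_{\rm KCR}=\sigma^2\left[\sum_{i=1}^n
 \frac{\nabla_\Theta P(\bar x_i;\Theta)\,\nabla_\Theta P(\bar x_i;\Theta)^T}
 {|\nabla_xP(\bar x_i;\Theta)|^2}\right]^{-1}.
\end{equation}
Kanatani \cite{Ka98} proved that it bounds the covariance of unbiased
estimates from below. Chernov and Lesort \cite{CL} extended the bound, in
both models, to all smooth estimates that are exact on noiseless data.
They also described the weighted algebraic fits that attain it, the
gradient weighted fit among them. Their results concern the leading order
as $\sigma\to0$ with $n$ fixed. At that order many fits, including the
orthogonal least squares fit (OLSF), are indistinguishable.

Finer studies have concentrated on the bias. It is typically of order
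$\sigma^2$ and does not decrease with $n$. Wolter and Fuller \cite{WF}
and Amemiya and Fuller \cite{AF} corrected it, with $\sigma$ decreasing
like a power of $n$. Kanatani \cite{Ka08} and Al-Sharadqah and Chernov
\cite{AC09,AC12} computed higher order errors of particular fits and
designed fits free of the leading bias. The scheme of \cite{AC09} assumes
$n\ll\sigma^{-2}$ and discards the terms of order $\sigma^4/n$.
Evdokimov and Zeleneev \cite{EZ} correct general moment equations to any
finite order. Adjusted least squares \cite{KMH,UM} is consistent for
algebraic curves at fixed $\sigma$, but in general it does not attain
(\ref{KCR}).

Less is known about lower bounds beyond (\ref{KCR}). For lines and
hyperplanes there is a full large sample theory \cite{Gl,Nu,BR}. For
general models with many nuisance parameters, Kumon and Amari \cite{KA}
added a curvature term to the Cramer--Rao bound within a restricted class
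of estimating equations. Semiparametric methods were brought to geometric
fitting in \cite{OD}. Curvature terms are also familiar from the second
order theory of models of fixed dimension, see Efron \cite{Ef} and, for
submanifolds in small Gaussian noise, Butler and Levit \cite{BL}. Our
model has dimension $n+k$, and those expansions give no uniformity in
$n$. We know of no earlier sharp bound at the order $\sigma^4/n$ for
general curves and arbitrary estimates.

In Section 2 we give such a bound. It holds for all $n$, has an explicit
second term and a remainder $O(\sigma^6/n+\sigma^4/n^2)$, and contains the
bound of \cite{CL} as a limiting case. In Section 3 we construct fits
that attain it with the same remainder, determine which weights do so,
and show that the order of the remainder is optimal. If $P$ is not a
polynomial, or the model is radial, there is a further error term, which
can be made smaller than any given power of $\sigma$. Section 4 treats
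circles. The longer proofs are in the Appendix.

\section{Second order lower bound}

Let $P$ be $C^\infty$, and write $\nabla$ for $\nabla_x$. Where
$\nabla P\neq0$, put
$$
 \nu=\frac{\nabla P}{|\nabla P|},\qquad v=\frac{\nabla_\Theta P}{|\nabla P|},
$$
and let $\tau$ be $\nu$ turned through a right angle. A prime denotes the
derivative with respect to arc length in the direction $\tau$. The
curvature $\kappa$ is defined by $\tau'=\kappa\nu$, so that
$\nu'=-\kappa\tau$. A subscript $i$ means evaluation at $\bar x_i$, and
$\av{F}=n^{-1}\sum F_i$ is the average over the true points. Define
$$
 B=\av{vv^T},\qquad G=\av{v'v'^T},\qquad K=\av{\kappa^2vv^T},\qquad
 m=\av{\kappa v}.
$$
Then ${\cal C}_{\rm KCR}=\sigma^2B^{-1}/n$. Our bound is the matrix
\begin{equation}\label{Cstar}
 {\cal C}_*=\frac{\sigma^2}{n}\,B^{-1}+\frac{\sigma^4}{n}\,B^{-1}QB^{-1},
\end{equation}
where
\begin{equation}\label{Q}
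 Q=\begin{cases}
 G+\frac12K&\text{(Cartesian model, $\sigma$ known)},\\[2pt]
 G+\frac12K+\frac12mm^T&\text{(Cartesian model, $\sigma$ unknown)},\\[2pt]
 2G&\text{(radial model, $\sigma$ known or not)}.
 \end{cases}
\end{equation}

To state uniform estimates, we fix $c_0>0$ and a compact set $Z$ of pairs
$(x,\Theta)$ with $P=0$ and $\nabla P\ne0$. A {\em configuration} is a
tuple $\omega=(\Theta,\bar x_1,\ldots,\bar x_n,\sigma)$ with
$P(\bar x_i;\Theta)=0$ for all $i$. It is {\em admissible} if all
$(\bar x_i,\Theta)$ lie in $Z$, $B\geq c_0I$, and $\sigma$ is below a
small positive constant. That constant, the positive constants
$c,C,\delta_0$ below, and those implied by $O(\cdot)$ depend on $P,Z,c_0$.
They never depend on $n$, $\sigma$ or the configuration.

The neighborhood $U_\delta$ of a configuration $\omega^0$ consists of the
configurations with
$$
 |\Theta-\Theta^0|\leq\delta,\qquad
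 \max_i|\bar x_i-\bar x_i^0|\leq\delta,\qquad
 |\log(\sigma/\sigma_0)|\leq\delta,
$$
where $\sigma_0$ is the noise level of $\omega^0$. If $\sigma$ is known,
we require $\sigma=\sigma_0$.
\medskip

\noindent{\bf Theorem 1 (Second order KCR bound)}. {\em Let $\omega^0$ be
admissible, $0<\delta\leq\delta_0$, and let $a\in\R^k$ be a unit vector.
In the Cartesian model, every measurable estimate $\hat\Theta$ satisfies
\begin{equation}\label{lower}
 \sup_{\omega\in U_\delta}\Bigl\{\E_\omega\bigl[a\cdot(\hat\Theta-\Theta)\bigr]^2
 -a^T{\cal C}_*(\omega)\,a\Bigr\}\geq
 -\frac{C}{\delta^2}\left(\frac{\sigma_0^6}{n}+\frac{\sigma_0^4}{n^2}\right).
\end{equation}
In the radial model the same holds with $Ce^{-c/\sigma_0^2}$ subtracted
from the right hand side.}
\medskip

The estimate may be biased or discontinuous, and it may be designed with
knowledge of $\omega^0$ and $\delta$. In this generality a supremum is
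unavoidable, since a constant estimate has no error at one value of
$\Theta$.

To recover the theorem of \cite{CL}, fix $n$. The estimates considered
there have mean squared error matrix $\sigma^2{\cal D}+o(\sigma^2)$,
locally uniformly, with ${\cal D}$ continuous in $\Theta$ and the true
points. Take $\delta=\sqrt{\sigma_0}$, divide (\ref{lower}) by
$\sigma_0^2$ and let $\sigma_0\to0$. This gives ${\cal D}\geq B^{-1}/n$.

Theorem 1 is proved in the Appendix. The KCR bound comes from perturbing
the curve and moving the true points along the normals. We also slide
each true point along the curve, at a speed depending on its observed
error. This hides part of the perturbation from the observer, and $Q$
measures the information lost.

\section{Second order efficiency of algebraic fits}

We begin with the Cartesian model. To the leading order, a weighted
algebraic fit solves $\sum P(x_i;\Theta)h(x_i;\Theta)=0$, where $h$ is a
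scalar weight times $\nabla_\Theta P$. We allow any smooth compactly
supported {\em weight} $h(x;\Theta)\in\R^k$. We call it {\em efficient}
if it equals $h^\circ=\nabla_\Theta P/|\nabla P|^2$ at all zeros of $P$
near $Z$. Up to an immaterial factor, this is the condition found in
\cite{CL}. At the next order we will need the vector
$$
 q=\partial_\nu^2(Ph),
$$
the second derivative along the normal line at a point of the curve.
There is always an efficient weight with $q=0$: take
\begin{equation}\label{hopt}
 h=h^\circ-\frac{P}{2|\nabla P|^2}\,\nabla^2(Ph^\circ)(\nu,\nu)
\end{equation}
near $Z$ and cut it off smoothly. If $\sigma$ is unknown, we append to
$h$ one more component, equal to $P/|\nabla P|^2$ near $Z$. The symbol
$q$ always refers to the first $k$ components.

We remove the bias of the equation by the corrected score method
\cite{St,Na}. Let $\Delta$ be the Laplacian in $x$, and consider the
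formal power series in $s$
\begin{equation}\label{psi}
 \psi(x;\Theta,s)=e^{-s\Delta/2}\bigl(P\,e^{s\Delta/2}h\bigr).
\end{equation}
Conjugation by $e^{-s\Delta/2}$ turns multiplication by $x$ into the pair
of commuting operators $x-s\nabla$. So if $P$ is a polynomial in $x$, the
series is the finite sum $\psi=P(x-s\nabla;\Theta)\,h$. For conics,
$$
 \psi=\Bigl(P-\frac s2\Delta P\Bigr)h-s\,(\nabla P\cdot\nabla)h
 +\frac{s^2}{2}\sum_{j,l=1}^2(\partial_j\partial_lP)\,\partial_j\partial_lh .
$$
If $P$ is not a polynomial, we fix $N\geq3$ and keep only the powers
$s^j$ with $j<N$, in the spirit of \cite{EZ}. Constants may now depend on
$N$ and on bounds for the support and the derivatives of $h$.

Let $e\sim{\cal N}(0,\sigma^2I)$ and $H(y;\Theta)=\E h(y+e;\Theta)$.
Gaussian integration by parts gives
$\E[(x-\sigma^2\nabla)F(x)]=y\,\E F(x)$ for $x=y+e$. Applying it
repeatedly, we get for polynomial $P$
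\begin{equation}\label{mean}
 \E\,\psi(y+e;\Theta,\sigma^2)=P(y;\Theta)\,H(y;\Theta).
\end{equation}
For other $P$, (\ref{mean}) and its derivatives in $y,\Theta$ hold near
$Z$ up to $O(\sigma^{2N})$. This follows from (\ref{psi}) and the Taylor
formula
$\E F(y+e)=\sum_{j<N}(\sigma^2\Delta/2)^jF(y)/j!+O(\sigma^{2N})$.

The {\em corrected algebraic fit} solves
\begin{equation}\label{fit}
 \Psi(\vartheta):=\frac1n\sum_{i=1}^n\psi(x_i;\Theta,s)=0 .
\end{equation}
If $\sigma$ is known, then $s=\sigma^2$ and the unknown is
$\vartheta=\Theta$. Otherwise the unknown is $\vartheta=(\Theta,s)$, with
true value $(\Theta,\sigma^2)$.

Equation (\ref{fit}) may have distant roots, so a selection rule is
needed. Let $\rho>0$ be the small constant of Lemma 5 in the Appendix. A
{\em pilot} is a statistic $\tilde\Theta$ with values in a fixed compact
set such that
$$
 \Pr(|\tilde\Theta-\Theta|>\rho/2)=O(\sigma^4/n^2).
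$$
Put $\tilde\vartheta=\tilde\Theta$ or $(\tilde\Theta,0)$, respectively.
We let $\hat\vartheta$ be the root within distance $2\rho$ of
$\tilde\vartheta$ if there is exactly one, and $\tilde\vartheta$
otherwise. On $U_\delta$ with $\delta\leq\rho/2$, the constant $\Theta^0$
is a pilot. Globally, one can use the OLSF over a compact parameter set
containing $\Theta$, provided the true points identify $\Theta$: their
mean squared distance from each curve with parameter farther than
$\rho/2$ from $\Theta$ should be at least a constant $c$. Indeed, their
mean squared distance from the OLSF curve is at most
$4n^{-1}\sum|e_i|^2$, and for small $\sigma$ this reaches $c$ with
probability exponentially small in $n/\sigma^2$.

Let $\Psi$ and $A=\E\nabla_\vartheta\Psi$ be evaluated at the true value.
If $A^{-1}$ is bounded, Lemma 5 gives
\begin{equation}\label{sandwich}
 \E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^T
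 =A^{-1}\Cov(\Psi)A^{-T}+O\bigl(\sigma^4/n^2+|\E\Psi|\bigr).
\end{equation}
By (\ref{mean}), $\E\Psi$ is zero for polynomial $P$ and $O(\sigma^{2N})$
in general.

We now compute the main term. From here on $s=\sigma^2$. Fix a unit vector
$a$, and put
\begin{equation}\label{uw}
 u=B^{-1}a,\qquad w=u\cdot v,\qquad w'=u\cdot v'.
\end{equation}
Thus $\av{wv}=a$ and $\av{w^2}=a^TB^{-1}a$. Let $z=A^{-T}a$, with a zero
appended to $a$ if $\sigma$ is unknown. We need $\Var(z\cdot\Psi)$.

Consider the function $\phi=P\,(z\cdot H)$, which vanishes on the curve,
and let $p=|\nabla P|\,(z\cdot H)$. On the curve, $\nabla\phi=p\nu$ and
$\nabla_\Theta\phi=pv$. Differentiating the first relation along the
curve gives two entries of the Hessian:
\begin{equation}\label{hess}
 \phi_{\tau\tau}=-\kappa p,\qquad \phi_{\tau\nu}=p' .
\end{equation}
By (\ref{mean}), the first $k$ equations of $A^Tz=a$ read
$\av{pv}=a+O(s^3)$. Hence $\av{(p-w)w}=O(s^3)$, and
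$\av{p^2}=\av{w^2}+\av{(p-w)^2}+O(s^3)$.

If $F$ has bounded derivatives and $\mu(y)=\E F(y+e)$, then
$$
 \Var F(y+e)=\sum_{j=1}^3\frac{s^j}{j!}\,|\nabla^j\mu(y)|^2+O(s^4).
$$
This is Parseval's identity for the Hermite expansion of $F(y+e)$, whose
coefficients are $\sigma^{|\alpha|}\partial^\alpha\mu/\alpha!$. The tail
is the squared $L^2$ distance to the cubic polynomials, which is $O(s^4)$
by Taylor's formula. We apply this to $F=z\cdot\psi$, for which
$\mu=\phi+O(s^3)$, and obtain
\begin{align}
 n\Var(z\cdot\Psi)={}&s\av{w^2}+s\av{(p-w)^2}
 +s^2\bigl\langle p'^2+\tfrac12\kappa^2p^2+\tfrac12\phi_{\nu\nu}^2\bigr\rangle
 \nonumber\\
 &+\tfrac16s^3\av{|\nabla^3\phi|^2}+O(s^4).\label{var}
\end{align}
This holds for any weight for which $A^{-1}$ is bounded.

Now let $h$ be efficient. We have $H=h+O(s)$, together with derivatives.
If $\sigma$ is known, then $A=B+O(s)$ and $z=u+O(s)$. So, up to $O(s)$,
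$$
 p=w,\qquad p'=w',\qquad \phi_{\nu\nu}=u\cdot q .
$$
If $\sigma$ is unknown, note that $\partial_s\psi|_{s=0}=-\frac12\Delta(Ph)$
on the curve. As in (\ref{hess}), the first $k$ components of
$\Delta(Ph)$ are $q-\kappa v$, and the last is $2$. Therefore
$$
 A=\begin{pmatrix}B&\frac12(m-\av q)\\0&-1\end{pmatrix}+O(s),\qquad
 z=\begin{pmatrix}u\\ \frac12u\cdot(m-\av q)\end{pmatrix}+O(s).
$$
Up to $O(s)$, we again have $p=w$ and $p'=w'$, but now
$\phi_{\nu\nu}=u\cdot(q-\av q)+u\cdot m$. Substituting into (\ref{var})
and (\ref{sandwich}) proves part (a) of the next theorem. Part (b) is
proved at the end of the Appendix.
\medskip

\noindent{\bf Theorem 2}. {\em The following holds uniformly over
admissible configurations, given a pilot.

{\rm(a)} In the Cartesian model with $P$ polynomial in $x$, the corrected
algebraic fit with an efficient weight satisfies
\begin{equation}\label{upper}
 \E(\hat\Theta-\Theta)(\hat\Theta-\Theta)^T={\cal C}_*
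 +\frac{\sigma^4}{2n}B^{-1}SB^{-1}
 +O\left(\frac{\sigma^6}{n}+\frac{\sigma^4}{n^2}\right).
\end{equation}
Here $S=\av{qq^T}$ if $\sigma$ is known, and
$S=\av{qq^T}-\av q\av q^T$ if it is not. Thus $S=0$ if and only if $q$
vanishes at all true points (for known $\sigma$) or takes the same value
at all of them (for unknown $\sigma$). The weight (\ref{hopt}) always
gives $S=0$. For other smooth $P$, (\ref{upper}) holds with an additional
error $O(\sigma^{2N})$.

{\rm(b)} In the radial model, let $d(x;\Theta)$ be the signed distance to
the curve. Let $\psi=d\,\nabla_\Theta d$ near $Z$, cut off smoothly, so
that (\ref{fit}) is the equation of the OLSF with distant points
suppressed. Then (\ref{upper}) holds with $S=0$ and an additional error
$O(e^{-c/\sigma^2})$.}
\medskip

Theorems 1 and 2 show that the term $\sigma^4B^{-1}QB^{-1}/n$ is sharp as
$\sigma\to0$ and $n\to\infty$. For algebraic curves in the Cartesian
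model the two limits may be taken at any relative speed. In the other
cases $n$ may grow like any fixed power of $1/\sigma$.

One may ask for further terms, of orders $\sigma^6/n$ and $\sigma^4/n^2$.
The next result shows that the factor $\delta^{-2}$ in (\ref{lower}) is
necessary at both orders. So no coefficients at these orders can give a
lower bound valid on all small neighborhoods.
\medskip

\noindent{\bf Theorem 3}. {\em Consider the Cartesian model with
polynomial $P$ and known $\sigma$. Fix a unit vector $a$ and distinct
regular points $y_1,\ldots,y_M$ of the curve $P(x;\Theta^0)=0$ for which
$B>0$ and $a^TB^{-1}GB^{-1}a>0$. Let $\omega^0$ consist of these points,
each repeated $n/M$ times. There are $c,\delta_0>0$, independent of $n$,
such that whenever $\sigma\leq\delta\leq\delta_0$, some estimate satisfies}
$$
 \sup_{\omega\in U_\delta}\Bigl\{\E_\omega\bigl[a\cdot(\hat\Theta-\Theta)\bigr]^2
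 -a^T{\cal C}_*(\omega)\,a\Bigr\}\leq
 -\frac{c}{\delta^2}\left(\frac{\sigma^6}{n}+\frac{\sigma^4}{n^2}\right).
$$

{\em Proof}. Choose $Z$ and $c_0$ so that all of $U_{\delta_0}$ is
admissible. Let $h$ be given by (\ref{hopt}). Take a weight $F$ with
$F=\partial_\nu F=0$ and $|\nabla P|F'=v'$ at each $(y_j,\Theta^0)$. At
the true points of any $\omega\in U_\delta$ these relations hold up to
$O(\delta)$.

We use the pilot $\Theta^0$ and the weight $h-\Lambda sF$, where
$\Lambda=c_1/\delta^2$ and $c_1\leq1$. Since $\Lambda s\leq1$, the
derivatives of this weight are bounded uniformly. Put
$r=s(1+\Lambda\delta)$, so that $r\leq2\delta$. Then $A=B+O(r)$,
$z=u+O(r)$, and
$$
 p=w+O(r),\qquad p'=(1-\Lambda s)w'+O(r),\qquad\phi_{\nu\nu}=O(r).
$$
Let ${\cal R}$ be the mean squared error of $a\cdot\hat\Theta$ and
$\varepsilon^2=s/n$. By (\ref{sandwich}), (\ref{var}) and the inequality
$(1-\Lambda s)^2\leq1-\Lambda s$,
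$$
 {\cal R}-a^T{\cal C}_*a\leq\frac{s^3}{n}
 \bigl[-\Lambda\av{w'^2}+C(1+\Lambda^2\delta^2)\bigr]+C\varepsilon^4 .
$$
Since $\av{w'^2}=a^TB^{-1}GB^{-1}a$ is bounded below, the bracket is at
most $-c/\delta^2$ when $c_1$, and then $\delta_0$, are small enough.

Finally, replace $\hat\Theta$ by $(1-t)\hat\Theta+t\Theta^0$, where
$t=c_2\varepsilon^2/\delta^2\leq1$. The bias of $\hat\Theta$ is
$O(\varepsilon^2)$ by Lemma 5, so the new mean squared error is at most
$(1-t){\cal R}+Ct\varepsilon^2\delta+t^2\delta^2$. Also
${\cal R}\geq c\varepsilon^2$ by (\ref{var}). For small $c_2$ and
$\delta_0$ we thus gain a positive multiple of $\varepsilon^4/\delta^2$,
half of which absorbs the term $C\varepsilon^4$ above. \hfill$\square$

\section{Circle fit}

Let $P=|x-(\theta_1,\theta_2)|^2-R^2$ and $\Theta=(\theta_1,\theta_2,R)$.
At the point with polar angle $\varphi$,
$$
 v=-(\cos\varphi,\sin\varphi,1)^T,\qquad
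 v'=R^{-1}(\sin\varphi,-\cos\varphi,0)^T,\qquad\kappa=-1/R .
$$
Hence $K=B/R^2$ and $B^{-1}m=(0,0,1/R)^T$, wherever the true points are.
In the Cartesian model, ignorance of $\sigma$ therefore leaves the bound
for the center unchanged and adds $\sigma^4/(2nR^2)$ to the bound for the
radius.

For $n\geq3$ points equally spaced on the whole circle,
$B={\rm diag}(\frac12,\frac12,1)$ and
$G=R^{-2}{\rm diag}(\frac12,\frac12,0)$. The bound for each coordinate of
the center is
\begin{equation}\label{center}
 \frac{2\sigma^2}{n}\left(1+\gamma\,\frac{\sigma^2}{R^2}\right),
\end{equation}
with $\gamma=3/2$ in the Cartesian model and $\gamma=2$ in the radial one.

Chernov and Lesort \cite[Table 1]{CL} simulated this Cartesian
configuration with $n=20$. They reported the ratio of the KCR bound to
the mean squared error of the center. Below we compare their figures for
the OLSF with the ratio $(1+\frac32\sigma^2/R^2)^{-1}$ given by
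(\ref{center}).

\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
$\sigma/R$&0.02&0.03&0.05&0.10&0.20&0.30\\ \hline
OLSF, simulated in \cite{CL}&0.999&0.998&0.996&0.985&0.935&0.825\\
Second order bound&0.999&0.999&0.996&0.985&0.943&0.881\\ \hline
\end{tabular}\\[6pt]
Table 1. Efficiency for the center, relative to the KCR bound.
\end{center}

Our remainders have unspecified constants, so the table is only an
illustration. It suggests that, up to $\sigma/R=0.1$, almost all of the
observed loss is the unavoidable second term.

Theorem 2 also separates weights that the first order theory treats as
equal. The first two components of $q$ are
$R^{-1}(\cos\varphi,\sin\varphi)$ for the gradient weight $h^\circ$. They
are $-3R^{-1}(\cos\varphi,\sin\varphi)$ for the weight
$\nabla_\Theta P/(4R^2)$ of the simple algebraic fit. Up to the remainder
in (\ref{upper}), the corresponding corrected fits have error
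(\ref{center}) with $\gamma=2$ and $\gamma=6$. The weight (\ref{hopt})
gives the optimal value $3/2$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Lemmas 1--4 prove Theorem 1, and Lemma 5 justifies (\ref{sandwich}). We
keep the notation (\ref{uw}), in which $u$ is now a function of the
configuration. The first lemma is a form of the van Trees inequality with
a field depending on the data, cf.\ \cite{BMZ,GL}.
\medskip

\noindent{\bf Lemma 1}. {\em Let $(y,x)$ have a $C^1$ density $p$,
compactly supported in $y$. Let $X(y,x)$ be a $C^1$ vector field with no
$x$-component, let $\theta(y)$ be $C^1$, and put $W=\dv(pX)/p$. If
$X\theta\in L^1$ and $W\in L^2$, then every statistic $T(x)$ satisfies}
$$
 \E(T-\theta)^2\geq2\,\E(X\theta)-\E W^2 .
$$

{\em Proof}. We may assume that the left side is finite. Integration by
parts in $y$ gives $\E[(T-\theta)W]=\E(X\theta)$. Now expand
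$\E(T-\theta-W)^2\geq0$. \hfill$\square$
\medskip

Note that $W$ is the divergence of $X$ with respect to a measure, so it
may be computed in any coordinates.

Let $g_r(t)=r^{-1}\cos^2(\pi t/2r)$ for $|t|\leq r$, and zero elsewhere.
This density has Fisher information $O(r^{-2})$. Let $\delta_1$ be a
small constant multiple of $\delta$, and write $g=g_{\delta_1}$ and
$\dot g=dg/dt$.
\medskip

\noindent{\bf Lemma 2}. {\em There is a prior on $U_\delta$ under which
$\Theta,t_1,\ldots,t_n$ are independent, each $t_i$ has density $g$, and
$\bar x_i=\gamma_i(t_i,\Theta)$. The maps $\gamma_i$ have uniformly
bounded derivatives up to order three, and
$$
 \partial_t\gamma_i=\ell_i\tau,\qquad
 \nabla_\Theta\gamma_i=-\nu v^T+\tau f_i^T,
$$
where $\ell_i\geq\frac12$ and $|f_i|+|\partial_tf_i|=O(\delta/\sqrt n)$.
The density $\Pi$ of $\Theta$ is $C^1$, and
$\E(u\cdot\nabla_\Theta\log\Pi)^2=O(\delta^{-2})$.}

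{\em Proof}. We first construct a path $\Theta^*(\lambda)$ and arcs
$\gamma_i^*(t,\lambda)$ that follow it by normal motion. Let
$\Theta^*(0)=\Theta^0$, and let $\gamma_i^*(\cdot,0)$ parametrize a short
arc of fixed length centered at $\bar x_i^0$ by arc length. Solve
$$
 \frac{d\Theta^*}{d\lambda}=\frac{\bar u}{a\cdot\bar u},\qquad
 \frac{\partial\gamma_i^*}{\partial\lambda}
 =-\Bigl(v\cdot\frac{d\Theta^*}{d\lambda}\Bigr)\nu,
$$
where
$$
 \bar u=\bar B^{-1}a,\qquad
 \bar B=\frac1n\sum_i\int(vv^T)\bigl(\gamma_i^*(t,\lambda);\Theta^*\bigr)\,g(t)\,dt .
$$
This is an ordinary differential equation in $\R^k\times(C^3)^n$ with the
maximum norm. Near the initial point, $\bar B\geq c_0I/2$ and
$a\cdot\bar u\geq c$. The right hand side is smooth there, with bounds
independent of $n$ and $\delta$, because the arcs interact only through
an average. So the solution exists on an interval of fixed length and has
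uniformly bounded derivatives. It preserves the relations
$P(\gamma_i^*;\Theta^*)=0$ and $a\cdot(\Theta^*-\Theta^0)=\lambda$.

Every $\Theta$ near $\Theta^0$ is uniquely of the form
$\Theta^*(\lambda)+y$ with $y\perp a$, and this change of variables has
Jacobian one. Give $\lambda$ the density $g$. Give the orthonormal
coordinates of $y$, independently, the density $g_r$ with
$r=\delta_1/\sqrt n$. By the implicit function theorem, the normal line
at $\gamma_i^*(t,\lambda)$ meets the curve with parameter $\Theta$ at a
unique nearby point. We call it $\gamma_i(t,\Theta)$. If
$\delta_1/\delta$ is small, the prior is supported in $U_\delta$.

The normal part of $\nabla_\Theta\gamma_i$ is found by differentiating
$P=0$. At $y=0$, the derivatives of $\gamma_i$ in $\lambda$ and in $y$
are all normal, so $f_i=0$ there for all $t$. Hence $f_i$ and
$\partial_tf_i$ are $O(r)$.

Given $\Theta$, the matrix $B$ is an average of independent terms with
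variances $O(\delta^2)$, and its mean is $\bar B+O(r)$. Therefore
$\E(|u-\bar u|^2\mid\Theta)=O(r^2)$. The derivative of $\lambda$ in the
direction $u$ is $a\cdot u=O(1)$. That of $y$ is
$u-(a\cdot u)\bar u/(a\cdot\bar u)=O(|u-\bar u|)$. It follows that
$\E(u\cdot\nabla_\Theta\log\Pi)^2=O(\delta^{-2})+O(r^2)\,O(r^{-2})$.
\hfill$\square$
\medskip

Under this prior $u$ and $\nabla_\Theta u$ are bounded, and
$\partial_{t_i}u=O(1/n)$. Define
$$
 D_iF=\frac1{g(t_i)}\,\partial_{t_i}\Bigl(\frac{g(t_i)F}{\ell_i}\Bigr),
 \qquad J_i=1+\Bigl|\frac{\dot g(t_i)}{g(t_i)}\Bigr|,
$$
so that $\E J_i^2=O(\delta^{-2})$. We will use two facts. First,
$\ell_i^{-1}\partial_{t_i}w_i=w_i'+O(1/n)$, and integration by parts in
$t_i$ gives
\begin{equation}\label{ibp}
 \E(w_iD_iw_i')=-\E\,w_i'^2+O(1/n).
\end{equation}
Second, if vectors $F_i(t_i,\Theta)$ and their $t_i$-derivatives are
bounded by $L$, then
\begin{equation}\label{sum}
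 \E\Bigl[\sum_iD_i(F_i\cdot u)\Bigr]^2=O(nL^2/\delta^2).
\end{equation}
Indeed, the sum is $u\cdot\sum D_iF_i+O(L)$. Given $\Theta$, the vectors
$D_iF_i$ are independent, have mean zero, and are $O(LJ_i)$.
\medskip

\noindent{\bf Lemma 3}. {\em Theorem 1 holds in the Cartesian model.}

{\em Proof}. Use the prior of Lemma 2. If $\sigma$ is unknown, let
$\log(\sigma/\sigma_0)$ be independent of the other parameters, with
density $g$, and put $b=-\frac12u\cdot m$. If $\sigma$ is known, put
$b=0$. Write
$$
 x_i-\gamma_i=\sigma(\xi_i\tau_i+\eta_i\nu_i),\qquad
 \beta_i=\tfrac12\kappa_iw_i-b .
$$
Given $\omega$, the $\xi_i,\eta_i$ are independent standard normal
variables. We apply Lemma 1 with $\theta=a\cdot\Theta$ and
$X=\sigma^2Y/n$, where $Y$ has components
$$
 Y^\Theta=u,\qquad Y^{\log\sigma}=b,\qquad
 Y^{t_i}=\ell_i^{-1}\bigl[-f_i\cdot u+\sigma(\beta_i\xi_i-w_i'\eta_i)\bigr].
$$
Then $X\theta=\sigma^2\av{w^2}/n$.

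Along $Y$, the point $\gamma_i$ has velocity
$-w_i\nu_i+\sigma(\beta_i\xi_i-w_i'\eta_i)\tau_i$. So the derivative of
the log likelihood along $Y$ is
$$
 \sum_i\bigl[-w_i\eta_i/\sigma+\beta_i\xi_i^2-w_i'\xi_i\eta_i
 +b(\xi_i^2+\eta_i^2-2)\bigr].
$$
With $x_i$ fixed, we have
$\ell_i^{-1}\partial_{t_i}(\sigma\xi_i)=-1+\kappa_i\sigma\eta_i$ and
$\ell_i^{-1}\partial_{t_i}(\sigma\eta_i)=-\kappa_i\sigma\xi_i$. Hence
$$
 g^{-1}\partial_{t_i}(gY^{t_i})=-D_i(f_i\cdot u)-\beta_i
 +\sigma\eta_i(\kappa_i\beta_i-D_iw_i')+\sigma\xi_i(D_i\beta_i+\kappa_iw_i').
$$
Adding the contributions of the priors of $\Theta$ and $\sigma$, and of
the factor $\sigma^2$ in $X$, we get $W=\sigma^2(V_0+V_1+V_2)/n$, where
\begin{align*}
 V_0&=\frac{\dv_\Theta(\Pi u)}{\Pi}
 +b\Bigl[2+\frac{\dot g}{g}\Bigl(\log\frac{\sigma}{\sigma_0}\Bigr)\Bigr]
 -\sum_iD_i(f_i\cdot u),\\
 V_1&=\sum_i\Bigl\{\Bigl[-\frac{w_i}{\sigma}+\sigma(\kappa_i\beta_i-D_iw_i')\Bigr]\eta_i
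 +\sigma(D_i\beta_i+\kappa_iw_i')\,\xi_i\Bigr\},\\
 V_2&=\sum_i\bigl\{-w_i'\xi_i\eta_i+\tfrac12\kappa_iw_i(\xi_i^2-1)+b(\eta_i^2-1)\bigr\}.
\end{align*}
Given $\omega$, these are combinations of Hermite polynomials of degrees
0, 1 and 2, so they are orthogonal. By Lemma 2 and (\ref{sum}),
$\E V_0^2=O(\delta^{-2})$. Next,
\begin{align*}
 \E(V_1^2+V_2^2\mid\omega)=\sum_i\Bigl[\frac{w_i^2}{\sigma^2}
 &+2w_iD_iw_i'-2\kappa_iw_i\beta_i\\
 &+w_i'^2+\tfrac12\kappa_i^2w_i^2+2b^2+O(\sigma^2J_i^2)\Bigr].
\end{align*}
By (\ref{ibp}), the terms $2w_iD_iw_i'+w_i'^2$ have mean
$-\E w_i'^2+O(1/n)$, and they are independent of $\sigma$. The terms
containing $\kappa_i$ or $b$ average over $i$ to
$$
 -\tfrac12u^TKu+2b\,(u\cdot m)+2b^2 .
$$
Here $2b\,(u\cdot m)+2b^2$ is $0$ for known $\sigma$ and
$-\frac12(u\cdot m)^2$ for unknown $\sigma$. In both cases,
\begin{equation}\label{EW}
 \E W^2=\frac1n\E\bigl[\sigma^2\av{w^2}-\sigma^4u^TQu\bigr]
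 +O\Bigl(\frac{\sigma_0^6}{n\delta^2}+\frac{\sigma_0^4}{n^2\delta^2}\Bigr).
\end{equation}
By Lemma 1, the prior mean of the risk is at least
$\E(a^T{\cal C}_*a)$ minus the error term in (\ref{EW}). The supremum in
(\ref{lower}) is at least the corresponding prior mean. \hfill$\square$
\medskip

\noindent{\bf Lemma 4}. {\em Theorem 1 holds in the radial model.}

{\em Proof}. Keep $\sigma=\sigma_0$ fixed and use the same prior. For a
small constant $d_0$, the map $(t,d)\mapsto\gamma_i(t,\Theta)+d\nu$ is a
diffeomorphism on $|t|,|d|<2d_0$. We may assume $\delta_0\leq d_0$. Let
$\chi$ be smooth and even, with $0\leq\chi\leq1$, $\chi=1$ on
$[-d_0/2,d_0/2]$ and $\chi=0$ outside $[-d_0,d_0]$. Multiply the normal
density of each $d_i$ by $\chi^2/\zeta$, where
$\zeta=1-O(e^{-c/\sigma^2})$ normalizes it. The original risk is at least
$\zeta^n\geq1-n(1-\zeta)$ times the new one. As the bound to be proved is
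at most $C\sigma^2/n$, this change costs $O(e^{-c/\sigma^2})$.

Let $\Sigma_i$ be the logarithmic derivative of the new density at $d_i$.
Then $\E\Sigma_i^2=\sigma^{-2}+O(e^{-c/\sigma^2})$, and
$\E[\Sigma_iF(d_i)]=-\E\,\partial_dF(d_i)$ for smooth $F$.

Suppose that $\Theta$ moves with velocity $u$, and a point $\gamma$ of
the curve with velocity $-w\nu+\alpha\tau$. On the curve,
$\tau^T\nabla^2P\,\nu=|\nabla P|'$,
$\tau^T\nabla^2P\,\tau=-\kappa|\nabla P|$ and
$u\cdot\nabla_\Theta P=w|\nabla P|$. Differentiating
$\nu=\nabla P/|\nabla P|$, we find that $\nu$ has velocity
$(w'-\kappa\alpha)\tau$. Thus $x=\gamma+d\nu$ stays fixed exactly when
\begin{equation}\label{fixed}
 \dot d=w,\qquad\alpha=-w'j,\qquad\text{where }\ j=\frac{d}{1-\kappa d}.
\end{equation}
Consequently the field
$$
 Y^\Theta=u,\qquad Y^{d_i}=w_i,\qquad
 Y^{t_i}=-\ell_i^{-1}(f_i\cdot u+w_i'j_i)
$$
has no $x$-component in the coordinates $(\Theta,x_1,\ldots,x_n)$, and
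Lemma 1 applies to $X=\sigma^2Y/n$.

Let $\bar j_i=\E(j_i\mid\omega)$. Computing in the coordinates
$(\Theta,t,d)$, we get $W=\sigma^2(V_0+V_1)/n$ with
\begin{align*}
 V_0&=\frac{\dv_\Theta(\Pi u)}{\Pi}-\sum_iD_i\bigl((f_i+\bar j_iv_i')\cdot u\bigr),\\
 V_1&=\sum_i\bigl[w_i\Sigma_i-D_i\bigl(w_i'(j_i-\bar j_i)\bigr)\bigr].
\end{align*}
Since $d_i$ is symmetric, $\bar j_i=O(\sigma^2)$ and
$$
 \E(\Sigma_ij_i\mid\omega)=-\E\bigl((1-\kappa_id_i)^{-2}\mid\omega\bigr)=-1+O(\sigma^2),
$$
and both quantities have $t_i$-derivatives $O(\sigma^2)$. Lemma 2 and
(\ref{sum}) give $\E V_0^2=O((1+n\sigma^4)/\delta^2)$. Given $\omega$,
the terms of $V_1$ are independent and have mean zero, so
$$
 \E(V_1^2\mid\omega)=\sum_i\Bigl[\frac{w_i^2}{\sigma^2}+2w_iD_iw_i'+O(\sigma^2J_i^2)\Bigr].
$$
By (\ref{ibp}), we obtain (\ref{EW}) with $Q=2G$. We finish as in
Lemma 3. \hfill$\square$
\medskip

\noindent{\bf Lemma 5}. {\em In either model, let $\sigma\leq1$,
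$\varepsilon=\sigma/\sqrt n$ and
$\Psi(\cdot)=n^{-1}\sum\psi(x_i;\cdot)$. Suppose that $\psi$ and its
derivatives up to order three are bounded, for all $x$ and all parameters
within distance one of the true value $\vartheta$. Suppose that
$A=\E\nabla_\vartheta\Psi(\vartheta)$ has a bounded inverse, and put
$b=|\E\Psi(\vartheta)|$. There is $\rho>0$, depending only on these
bounds, with the following property. If $|\tilde\vartheta-\vartheta|$ is
bounded and exceeds $\rho$ with probability $O(\varepsilon^4)$, then the
estimate $\hat\vartheta$ selected as in Section 3 satisfies
(\ref{sandwich}), and its bias is $O(\varepsilon^2+b)$.}

{\em Proof}. Let $U_0,U_1,U_2$ be the deviations of $\Psi$,
$\nabla_\vartheta\Psi$, $\nabla_\vartheta^2\Psi$ at $\vartheta$ from
their means, and let $U=|U_0|+|U_1|+|U_2|$. The variable $U$ is bounded.
Each $U_j$ is an average of independent centered terms with $L^4$ norms
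$O(\sigma)$, so $\E U^4=O(\varepsilon^4)$.

Choose $\rho\leq1/3$ so that, on the ball of radius $3\rho$ about
$\vartheta$, the matrix $A^{-1}\nabla_\vartheta\Psi$ differs from its
value at the center by at most $1/4$. The event
$$
 |\tilde\vartheta-\vartheta|\leq\rho,\qquad|A^{-1}U_1|\leq1/4,\qquad
 |A^{-1}\Psi(\vartheta)|\leq\rho/2
$$
fails with probability $O(\varepsilon^4+b)$, by Markov's inequality. On
this event, the map $y\mapsto y-A^{-1}\Psi(y)$ is $\frac12$-Lipschitz on
the ball of radius $3\rho$, and it maps the ball of radius $\rho$ into
itself. So the larger ball contains exactly one root, and that root lies
in the smaller ball. It is therefore $\hat\vartheta$, and
$|\hat\vartheta-\vartheta|\leq2|A^{-1}\Psi(\vartheta)|=O(U+b)$. Taylor's
formula now gives
$$
 \hat\vartheta-\vartheta=L_1+L_2+O(U^3+b),
$$
where
$$
 L_1=-A^{-1}U_0,\qquad
 L_2=-A^{-1}\bigl[U_1L_1+\tfrac12(\E\nabla_\vartheta^2\Psi)(L_1,L_1)\bigr].
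$$
Off the event, all these variables are bounded. This proves the claim on
the bias. It also shows that the left side of (\ref{sandwich}) equals
$$
 \E(L_1L_1^T+L_1L_2^T+L_2L_1^T)+O(\varepsilon^4+b).
$$
The first term is $A^{-1}\Cov(\Psi)A^{-T}$. By independence, each entry
of $\E L_1L_2^T$ is $n^{-3}$ times a sum of $O(n)$ third moments of
centered functions of a single $e_i$. Each such function is linear in
$e_i$ up to $O(|e_i|^2+\sigma^2)$. Since $e_i$ is symmetric, these
moments are $O(\sigma^4)$. Hence
$\E L_1L_2^T=O(\sigma^4/n^2)$. \hfill$\square$
\medskip

\noindent{\bf Proof of Theorem 2(b)}. Near $Z$, the signed distance $d$
and the nearest point of the curve are smooth in $(x,\Theta)$. Formula
(\ref{fixed}) holds for any velocity $u$. It shows that
$\nabla_\Theta d=v$, evaluated at the nearest point, and it gives the
velocity of that point. So at $x=\bar x_i+d\nu_i$, with $|d|$ below a
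small constant,
$$
 \psi=d\,v_i,\qquad
 \nabla_\Theta\psi=v_iv_i^T+d\,M_i-\frac{d^2}{1-\kappa_id}\,v_i'v_i'^T,
$$
where $M_i$ does not depend on $d$. Larger values of $|d|$ have
probability $O(e^{-c/\sigma^2})$. Up to errors of that size, $\E\Psi=0$,
$\Cov\Psi=\sigma^2B/n$ and $A=B-\sigma^2G+O(\sigma^4)$. Lemma 5 now gives
(\ref{upper}) with $Q=2G$ and $S=0$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AC09} A. Al-Sharadqah and N. Chernov, Error analysis for circle
fitting algorithms, {\em Electron. J. Statist.} {\bf 3}, 2009, 886--911.

\bibitem{AC12} A. Al-Sharadqah and N. Chernov, A doubly optimal ellipse
fit, {\em Comput. Statist. Data Anal.} {\bf 56}, 2012, 2771--2781.

\bibitem{AF} Y. Amemiya and W. A. Fuller, Estimation for the nonlinear
functional relationship, {\em Ann. Statist.} {\bf 16}, 1988, 147--160.

\bibitem{BR} P. J. Bickel and Y. Ritov, Efficient estimation in the
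errors in variables model, {\em Ann. Statist.} {\bf 15}, 1987, 513--540.

\bibitem{BMZ} B. Z. Bobrovsky, E. Mayer-Wolf and M. Zakai, Some classes
of global Cram\'er--Rao bounds, {\em Ann. Statist.} {\bf 15}, 1987,
1421--1438.

\bibitem{BL} L. T. Butler and B. Levit, A Bayesian approach to the
estimation of maps between Riemannian manifolds, arXiv:0705.2540.

\bibitem{CL} N. Chernov and C. Lesort, Statistical efficiency of curve
fitting algorithms, arXiv:cs/0303015.

\bibitem{Ef} B. Efron, Defining the curvature of a statistical problem
(with applications to second order efficiency), {\em Ann. Statist.}
{\bf 3}, 1975, 1189--1242.

\bibitem{EZ} K. S. Evdokimov and A. Zeleneev, Simple estimation of
semiparametric models with measurement errors, arXiv:2306.14311.

\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound, {\em Bernoulli} {\bf 1},
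1995, 59--79.

\bibitem{Gl} L. J. Gleser, Estimation in a multivariate ``errors in
variables'' regression model: large sample results, {\em Ann. Statist.}
{\bf 9}, 1981, 24--44.

\bibitem{Ka98} K. Kanatani, Cramer--Rao lower bounds for curve fitting,
{\em Graph. Models Image Process.} {\bf 60}, 1998, 93--99.

\bibitem{Ka08} K. Kanatani, Statistical optimization for geometric
fitting: theoretical accuracy bound and high order error analysis,
{\em Int. J. Comput. Vision} {\bf 80}, 2008, 167--188.

\bibitem{KMH} A. Kukush, I. Markovsky and S. Van Huffel, Consistent
estimation in an implicit quadratic measurement error model,
{\em Comput. Statist. Data Anal.} {\bf 47}, 2004, 123--147.

\bibitem{KA} M. Kumon and S. Amari, Estimation of a structural parameter
in the presence of a large number of nuisance parameters,
{\em Biometrika} {\bf 71}, 1984, 445--459.

\bibitem{Na} T. Nakamura, Corrected score function for
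errors-in-variables models: methodology and application to generalized
linear models, {\em Biometrika} {\bf 77}, 1990, 127--137.

\bibitem{Nu} M. Nussbaum, An asymptotic minimax risk bound for estimation
of a linear functional relationship, {\em J. Multivariate Anal.}
{\bf 14}, 1984, 300--314.

\bibitem{OD} T. Okatani and K. Deguchi, Improving accuracy of geometric
parameter estimation using projected score method, {\em Proc. Int. Conf.
Computer Vision}, 2009.

\bibitem{St} L. A. Stefanski, Unbiased estimation of a nonlinear function
of a normal mean with application to measurement error models,
{\em Comm. Statist. Theory Methods} {\bf 18}, 1989, 4335--4358.

\bibitem{UM} K. Usevich and I. Markovsky, Adjusted least squares fitting
of algebraic hypersurfaces, arXiv:1412.2291.

\bibitem{WF} K. M. Wolter and W. A. Fuller, Estimation of nonlinear
errors-in-variables models, {\em Ann. Statist.} {\bf 10}, 1982, 539--548.

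\end{thebibliography}

\end{document}
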